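# The Price of Heterogeneity in Federated Bilevel Learning: A Square-Root Law for Client Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhang and Ji obtained linear speedup for federated bilevel optimization with client sampling, assuming that the clients' lower-level gradients deviate from their mean by at most $\sigma$. We ask what this heterogeneity costs in communication. Let $\tau$ be the corresponding upper-level deviation, and let $n$ clients participate in each round. For a fixed condition number $\kappa$ and $\varepsilon\ll\tau+\sqrt\sigma\lesssim1$, we prove that the optimal number of rounds to reach hypergradient norm $\varepsilon$ is
$$\Theta\Big(\frac1{\varepsilon^2}+\frac{\tau+\sqrt\sigma}{n\varepsilon^3}\Big).$$
Thus lower-level heterogeneity enters through its square root. We also determine the coefficient of $1/(n\varepsilon^3)$ up to universal constants: it is $\kappa^3\tau+\kappa^5\sqrt\sigma$ when $\sigma\le\kappa^{-2}$, and $\kappa^{13/2}\sigma$ when $\sigma\ge1$. Between these ranges our bounds differ by at most $\kappa^{1/4}$. If only the average lower-level loss must be strongly convex, they match for every $\sigma$. A single-loop method attains the upper bounds. The lower bounds hold for all randomized algorithms, with adaptive client selection and any finite budget of local queries.

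## 1 Introduction

In federated bilevel learning, $m$ clients cooperate to solve
$$\min_x\ \Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),\qquad f=\frac1m\sum_{i=1}^m f_i,\quad g=\frac1m\sum_{i=1}^m g_i. \tag{1}$$
Usually only $n\ll m$ clients are available in a round. Huang, Zhang and Ji [10] showed that their method FedMBO has linear speedup in $n$ in this setting. To control client sampling, they assume $\mathbb E\|\nabla g_i-\nabla g\|^2\le\sigma^2$. Their experiments show that training slows as the clients become less alike.

Their analysis does not identify the cost of this heterogeneity. The parameter appears as a variance $\sigma^2$ in the lower-level solver, while the variance bound for the hypergradient estimator stays large even for identical clients. This leads to our question.

- *How many rounds does lower-level heterogeneity $\sigma$ force on the best algorithm, and up to what $n$ can linear speedup continue?*

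The answer differs from the single-level one because the hypergradient contains second derivatives of $g$. Two functions with Lipschitz Hessians can have gradients within $\sigma$ everywhere and Hessians $\sqrt\sigma$ apart. We show that no algorithm avoids this loss.

**Table 1.** Leading term of the number of client contacts ($n$ times the number of rounds) needed for $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$. The first three rows suppress the problem constants.

| Method | Client contacts | Matching lower bound in $\sigma,\kappa$ |
|---|---|---|
| FedMBO [10] | $\tilde O(\varepsilon^{-4})$ | no |
| SimFBO [17] | $O(\varepsilon^{-4})$ | no |
| SPABA [4], with clients as samples | $O(\varepsilon^{-3})$ | no |
| This paper, $\sigma\le\kappa^{-2}$ | $\Theta((\kappa^3\tau+\kappa^5\sqrt\sigma)\varepsilon^{-3})$ | yes |
| This paper, $\sigma\ge1$ | $\Theta(\kappa^{13/2}\sigma\varepsilon^{-3})$ | yes |

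**Our contributions.**

- We prove lower bounds in which every client satisfies the smoothness and strong convexity assumptions of [10]. The $\sqrt\sigma$ bound holds even when all clients have the same upper-level loss.
- We give a single-loop method that attains these bounds in the ranges above, without logarithmic factors. It needs no assumption on Hessian similarity.
- For fixed $\kappa$, we show that linear speedup ends at $n\asymp(\tau+\sqrt\sigma)/\varepsilon$. Lower-level heterogeneity of order $\varepsilon^2$ already forces $\Omega(\varepsilon^{-2})$ rounds.

### 1.1 Related Work

**Bilevel optimization approaches.** The hypergradient estimates we use are due to Ghadimi and Wang [8]. Our algorithm combines the three-variable iteration of Dagréou et al. [6] with the STORM estimator [5]. The exponent $\varepsilon^{-3}$ is known for smooth samples [4]. What is new here is its coefficient and the proof of optimality. Finite sums are studied in [7, 18], with bounds that grow with $m$. Zhou and Niu [18] obtain $\tilde O(m+\sqrt m\,\kappa^{7/2}\varepsilon^{-2})$ using curvature-dependent variance bounds, a device that we also use.

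**Federated learning.** FedNest [16] introduced a federated hypergradient estimator, and [10, 17] obtained linear speedup with client sampling. FedBiOAcc [12] applies STORM to the three bilevel variables and is the closest algorithm to ours. Patel et al. [14] study variance reduction with partial participation for single-level problems.

**Lower bounds.** We use the chain and soft-projection method of Carmon et al. [2]. We confine the noise to the current link, as Arjevani et al. [1] do. Peng, Tang and Jia [15] proved tight bounds for individually smooth finite sums by spreading each hidden direction over all components, and our construction follows that principle. Amplifying a hard function through a lower-level variable of size $\kappa x$ appears in condition-number lower bounds such as [3].

The closest precedent for our square root is the $\varepsilon^{-6}$ theory of stochastic first-order bilevel oracles [11, 9, 13]. There a clipped lower-level perturbation produces a hypergradient signal $\varepsilon$ from a gradient signal $\varepsilon^2$. The noisy samples in those $\varepsilon^{-6}$ constructions need not be smooth and strongly convex, so they cannot serve as clients in (1).

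## 2 Definitions and Assumptions

Write $z=(x,y)$. Norms are Euclidean or operator norms, and $\|u\|_H^2=u^\top Hu$. The symbol $\mathbb E_i$ averages over clients, and $\operatorname{sd}(u_i)^2=\mathbb E_i\|u_i-\mathbb E_ju_j\|^2$. The relations $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**Definition 1.** A random output $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\varepsilon^2$. The accuracy parameter of [10] is our $\varepsilon^2$.

**Definition 2.** In a *round*, the server selects at most $n$ clients and sends them any information it has. Each selected client makes at most $Q$ adaptive queries for the values, gradients and Hessians of its own $f_i,g_i$, and then reports to the server. All choices may be randomized. The budget $Q$ is any finite number independent of the dimension.

We normalize all regularity constants except the strong convexity parameter.

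**Assumption 1** (Lipschitz properties). Each of $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ is $1$-Lipschitz. Also, $\Phi(0)-\inf\Phi\le1$ and $\|y^*(0)\|\le1$.

**Assumption 2** (Strong convexity). Each $g_i(x,\cdot)$ is $\mu$-strongly convex, and $\kappa=1/\mu\ge8$.

**Assumption 3** (Heterogeneity). For all $z$, we have $\operatorname{sd}(\nabla g_i(z))\le\sigma$ and $\operatorname{sd}(\nabla f_i(z))\le\tau\le1$.

The first inequality is the heterogeneity assumption of [10]. The second always holds with $\tau=1$.

Let $K^*$ be the least number of rounds in which some algorithm finds an $\varepsilon$-stationary point on every instance satisfying Assumptions 1–3, for all $m$ and all dimensions.

## 3 Algorithms

Define
$$v^\circ(z)=[\nabla^2_{yy}g(z)]^{-1}\nabla_yf(z),\qquad \overline\nabla f(z)=\nabla_xf(z)-\nabla^2_{xy}g(z)v^\circ(z).$$
Note that $\|v^\circ(z)\|\le\kappa$.

**Lemma 1** ([8, Lemma 2.2]). Suppose Assumption 1 holds and $g(x,\cdot)$ is $\mu$-strongly convex. Then $\nabla\Phi$ is $O(\kappa^3)$-Lipschitz, and
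$$\|\overline\nabla f(x,y)-\nabla\Phi(x)\|\lesssim\kappa^2\|y-y^*(x)\|.$$

### 3.1 Tracking the Three Client Averages

The server keeps a state $\xi=(x,y,v)$ with $\|v\|\le\kappa$. It estimates the client averages $G^j$ of
$$G_i^1(\xi)=\nabla f_i(z),\qquad G_i^2(\xi)=\nabla_yg_i(z),\qquad G_i^3(\xi)=\nabla^2g_i(z)\binom0v.$$
Errors in these averages reach the hypergradient with amplification factors $(\omega_1,\omega_2,\omega_3)=(\kappa,\kappa^3,\kappa)$. Set
$$\delta=\min\{1,\sqrt{2\sigma}\},\qquad (S_1,S_2,S_3)=(\kappa\tau,\ \kappa^3\sigma,\ \kappa^2\delta).$$
Assumption 3 and Proposition 1 below give $\omega_j\operatorname{sd}(G_i^j)\le S_j$. These noise levels can be very different, so each average has its own momentum parameter.

### 3.2 Entire Procedure

Let $c_0$ be a small universal constant, and define
$$A=\kappa^3\tau+\kappa^5\sqrt\sigma+\kappa^7\sigma\sqrt{\min\{\sigma,\mu\}}. \tag{2}$$
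Reading division by zero as $+\infty$, set
$$\gamma=c_0^2\min\Big\{1,\frac{n\varepsilon\kappa^4}A\Big\},\quad \alpha=c_0\gamma\mu^4,\quad \beta_j=\min\Big\{\gamma\mu,\frac{n\varepsilon^2}{S_j^2}\Big\},\quad K=\Big\lceil\frac1{\alpha\varepsilon^2}+\frac{\kappa^6\sigma^2}{n\varepsilon^2}\Big\rceil.$$
Let $\Pi$ be the projection onto the ball of radius $\kappa$.

**Algorithm 1.** Every round samples $n$ clients independently and uniformly.

1. Set $x_0=0$ and $v_0=0$. Obtain $y_0$ by $K$ rounds of minibatch SGD on $g(0,\cdot)$, starting at $0$ with step size $\gamma_0=\min\{1,n\mu^4/\sigma^2\}$.
2. Using $K$ more rounds, let $D_0^j$ be the average of $G_i^j(\xi_0)$ over $nK$ sampled clients.
3. For $t=0,\dots,K-1$, put $d_t=(D_t^1-D_t^3)_x$ and update
$$x_{t+1}=x_t-\alpha d_t,\qquad y_{t+1}=y_t-\gamma D_t^2,\qquad v_{t+1}=\Pi\big(v_t+\gamma(D_t^1-D_t^3)_y\big).$$
Then sample a cohort $C_t$ and set, for $j=1,2,3$,
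$$D_{t+1}^j=(1-\beta_j)D_t^j+\frac1n\sum_{i\in C_t}\big[G_i^j(\xi_{t+1})-(1-\beta_j)G_i^j(\xi_t)\big].$$
4. Return $x_t$ for a uniformly random $t\in\{0,\dots,K-1\}$.

A sampled client computes a constant number of gradients and Hessian-vector products. It keeps no state.

## 4 Main Results

The square root comes from a mean-square form of the classical Landau–Kolmogorov inequality.

**Proposition 1.** Under Assumptions 1 and 3, $\operatorname{sd}(\nabla^2g_i(z)e)\le\delta\|e\|$ for all $z,e$.

The next proposition bounds the sampling noise caused by a change of state.

**Proposition 2.** Suppose Assumptions 1–3 hold. For two states, write $\xi'-\xi=(X,Y,V)$ and $Z=(X,Y)$. Put $\bar H=\int_0^1\nabla^2_{yy}g(x,y+tY)\,dt$ and $M^j=\operatorname{sd}(G_i^j(\xi')-G_i^j(\xi))$. Then
$$M^1\le\|Z\|,\qquad M^2\le\min\{\delta\|Z\|,\ \|X\|+\|Y\|_{\bar H}\},\qquad M^3\le\kappa\|Z\|+\delta\|V\|.$$

**Theorem 1** (Upper bound). Under Assumptions 1–3, for $0<\varepsilon\le1$, Algorithm 1 returns an $O(\varepsilon)$-stationary point. Consequently,
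$$K^*\lesssim\frac{A}{n\varepsilon^3}+\frac{\kappa^4}{\varepsilon^2}+\frac{\kappa^6\sigma^2}{n\varepsilon^2}.$$

**Theorem 2** (Lower bounds). There is a universal $c>0$ such that the following hold for every $n$.

**(a)** If $\varepsilon\le c\kappa\tau$, then
$$K^*\gtrsim\frac{\kappa^2}{\varepsilon^2}+\frac{\kappa^3\tau}{n\varepsilon^3}.$$

**(b)** If $\varepsilon\le c\kappa\min\{\sqrt\sigma,\mu\}$, then
$$K^*\gtrsim\frac{\kappa^2}{\varepsilon^2}+\frac{\kappa^5\min\{\sqrt\sigma,\mu\}}{n\varepsilon^3}.$$

**(c)** If $\sigma\ge\kappa^{-2}$ and $\varepsilon\le c\kappa^{-3/2}/\max\{\sigma^{3/4},\sigma\}$, then
$$K^*\gtrsim\frac{\kappa^{13/2}\min\{\sigma^{5/4},\sigma\}}{n\varepsilon^3}.$$

The hard instances satisfy the heterogeneity bounds for each client individually. In (b) and (c), all $f_i$ are equal.

**Corollary 1** (Square-root law). Suppose $\sigma\le1$ and $\varepsilon\le c\max\{\tau,\sqrt\sigma\}$. With constants depending only on $\kappa$,
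$$K^*=\Theta\Big(\frac1{\varepsilon^2}+\frac{\tau+\sqrt\sigma}{n\varepsilon^3}\Big).$$

**Corollary 2** (Dependence on $\kappa$). Fix $n$, $\kappa$ and $(\sigma,\tau)\ne(0,0)$. For all sufficiently small $\varepsilon$:

1. If $\sigma\le\kappa^{-2}$ or $\sigma\ge1$, then $n\varepsilon^3K^*\asymp A$. Otherwise $\kappa^{-1/4}A\lesssim n\varepsilon^3K^*\lesssim A$.
2. If Assumption 2 is imposed only on the average $g$, then for every $\sigma$,
$$n\varepsilon^3K^*\asymp\kappa^3\tau+\kappa^5\sqrt\sigma+\kappa^7\min\{\sigma^{3/2},\sigma\}.$$

**Remark 1** (The threshold is $\sigma\asymp\varepsilon^2$). Fix $\kappa$, let $\tau=0$, and suppose $\|\nabla g_i-\nabla g\|\le\sigma$ for each client. A client's own lower-level solution is then within $\kappa\sigma$ of $y^*$. The proof of Proposition 1 gives $\|\nabla^2g_i-\nabla^2g\|\le2\sqrt\sigma$. Hence the hypergradient of the client's own problem is within $O(\kappa^2\sqrt\sigma+\kappa^3\sigma)$ of $\nabla\Phi$. When $\sigma$ is a small multiple of $\varepsilon^2$, one client can therefore solve (1) in one round by inexact gradient descent. When $\sigma$ is a large multiple of $\varepsilon^2$, Theorem 2(b) requires $\Omega(\varepsilon^{-2})$ rounds.

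**Remark 2** (Noise within a client). In [10], clients observe unbiased derivatives with bounded variance. This adds centered terms to the sampling errors in Appendix C. Their variance can be made arbitrarily small by increasing the local batch size, which costs no rounds. Theorem 1 therefore also bounds the number of rounds in that model.

## 5 Conclusion

Mild upper-level heterogeneity costs communication linearly, while mild lower-level heterogeneity costs its square root. For fixed $\kappa$, this determines the optimal round complexity and the range of linear speedup. Two gaps in $\kappa$ remain. One is a factor of at most $\kappa^{1/4}$ when $\kappa^{-2}<\sigma<1$ and every client is strongly convex. The other is the coefficient of the lower-order term $\varepsilon^{-2}$. The results are worst-case statements in unrestricted dimension, and we report no experiments.

# Supplementary Materials

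## A Supporting Lemmas

For a random sequence $(u_t)$, write $[u]^2=K^{-1}\sum_{t<K}\mathbb E\|u_t\|^2$. Define $[u]_H$ in the same way using $\|u_t\|_{H_t}$.

**Lemma 2.** Let $0<\gamma\le1$ and $\mu I\preceq H_t\preceq I$. Suppose
$$\|u_{t+1}\|\le\|(I-\gamma H_t)u_t+\gamma b_t+\gamma\nu_t\|,$$
where $\nu_t$ has mean zero given $(u_t,H_t,b_t)$. Then
$$\mu[u]^2\le[u]_H^2\le\frac{2\mathbb E\|u_0\|^2}{\gamma K}+6\kappa[b]^2+2\gamma[\nu]^2.$$

*Proof.* We have $\|(I-\gamma H_t)u_t\|^2\le\|u_t\|^2-\gamma\|u_t\|_{H_t}^2$. The cross term with $\nu_t$ has mean zero. Young's inequality with parameter $\gamma\mu/2$ therefore gives
$$\mathbb E\|u_{t+1}\|^2\le\mathbb E\Big(\|u_t\|^2-\frac\gamma2\|u_t\|_{H_t}^2+3\gamma\kappa\|b_t\|^2+\gamma^2\|\nu_t\|^2\Big).$$
Sum over $t$. ∎

## B Proofs of the Propositions in Section 4

**Proof of Proposition 1.** Let $\|e\|=1$ and $t>0$. Since $\nabla^2g_i$ is $1$-Lipschitz,
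$$\Big\|\nabla^2g_i(z)e-\frac{\nabla g_i(z+te)-\nabla g_i(z-te)}{2t}\Big\|\le\frac t2.$$
The seminorm $\operatorname{sd}$ is at most the root mean square. Hence $\operatorname{sd}(\nabla^2g_i(z)e)\le\sigma/t+t/2$, and the infimum over $t$ is $\sqrt{2\sigma}$. The bound $1$ follows from $\|\nabla^2g_i\|\le1$. ∎

**Proof of Proposition 2.** The bound on $M^1$ is the Lipschitz property of $\nabla f_i$. Integrating Proposition 1 from $z$ to $z'$ gives $M^2\le\delta\|Z\|$.

The increment of $G_i^2$ also equals $\bar H_iY$ plus a vector of norm at most $\|X\|$, where $\bar H_i$ is defined like $\bar H$ with $g_i$ in place of $g$. Since $0\preceq\bar H_i\preceq I$, we have $\mathbb E_i\|\bar H_iY\|^2\le\|Y\|_{\bar H}^2$.

Finally, the increment of $G_i^3$ is
$$(\nabla^2g_i(z')-\nabla^2g_i(z))\binom0{v'}+\nabla^2g_i(z)\binom0V.$$
The first term has norm at most $\kappa\|Z\|$. Apply Proposition 1 to the second. ∎

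## C Convergence Proofs

**Proof of Theorem 1.** The implied constants in Steps 1–4 do not depend on $c_0$. The parameter choices give
$$\gamma K\ge\kappa^4/\varepsilon^2,\qquad nK\ge S_j^2/\varepsilon^2,\qquad \beta_jK\ge1. \tag{3}$$

Write $(X_t,Y_t,V_t)=\xi_{t+1}-\xi_t$ and $Z_t=(X_t,Y_t)$, using the update formulas also for $t=K$. Let $M_t^j$ be the quantities of Proposition 2 for this step. The errors $e_t^j=D_t^j-G^j(\xi_t)$ satisfy
$$e_{t+1}^j=(1-\beta_j)e_t^j+\nu_t^j.$$
The state $\xi_{t+1}$ is fixed before $C_t$ is sampled. Thus $\nu_t^j$ is centered given the past, and
$$\omega_j^2[\nu^j]^2\le\frac2n\big(\beta_j^2S_j^2+\omega_j^2[M^j]^2\big). \tag{4}$$
Define
$$E_j^2=\frac{\omega_j^2}{\beta_j}\Big(\frac{\mathbb E\|e_0^j\|^2}K+[\nu^j]^2\Big),\qquad W=c_0[d]+E_1+E_2+E_3+\varepsilon.$$
Summing $\mathbb E\|e_{t+1}^j\|^2\le(1-\beta_j)\mathbb E\|e_t^j\|^2+\mathbb E\|\nu_t^j\|^2$, and using $\beta_j\le\gamma\mu$, gives
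$$\omega_j[e^j]\le W,\qquad \omega_j^2[\nu^j]^2\le\gamma\mu W^2. \tag{5}$$
The number $W$ is finite. We show that $W\lesssim\varepsilon$.

*Step 1: Initialization.* Each warm-start step multiplies the expected squared distance to $y^*(0)$ by at most $1-\gamma_0\mu$ and adds at most $\gamma_0^2\sigma^2/n$. Since $\gamma_0\mu K\ge\kappa$,
$$\mathbb E\|y_0-y^*(0)\|^2\le e^{-\kappa}+\mu^3\lesssim\mu^3.$$
By (3), $\omega_j^2\mathbb E\|e_0^j\|^2\le\varepsilon^2$. It follows that $\mathbb E\|Y_0\|^2\lesssim\gamma^2\mu^3$. Also $\|V_0\|\le\gamma$, because $D_0^3=0$.

*Step 2: Movement of the state.* Subtracting consecutive $y$-updates gives
$$Y_{t+1}=(I-\gamma\bar H_t)Y_t+\gamma b_t-\gamma\nu_t^2,\qquad \|b_t\|\le\|X_t\|+\beta_2\|e_t^2\|.$$
We have $[X]\le\gamma\mu^4W$, so $[b]\lesssim\gamma\mu^4W$. Lemma 2, (3) and (5) yield
$$[Y]_{\bar H}\lesssim\gamma\mu^{7/2}W,\qquad [Z]\lesssim\gamma\mu^3W. \tag{6}$$
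For $v$, nonexpansiveness of $\Pi$ gives
$$\|V_{t+1}\|\le\big\|(I-\gamma\nabla^2_{yy}g(z_t))V_t+\gamma b_t'+\gamma(\nu_t^1-\nu_t^3)_y\big\|,$$
where $b_t'$ is determined by the past and
$$\|b_t'\|\le(1+\kappa)\|Z_t\|+\beta_1\|e_t^1\|+\beta_3\|e_t^3\|.$$
Thus $[b']\lesssim\gamma\mu^2W$, and Lemma 2 yields
$$[V]\lesssim\gamma\mu W. \tag{7}$$

*Step 3: Tracking errors.* By Proposition 2, (6) and (7), we have $\omega_j[M^j]\lesssim\gamma\Lambda_jW$, where
$$\Lambda_1=\mu^2,\qquad\Lambda_2=\min\{\delta,\sqrt\mu\},\qquad\Lambda_3=\mu+\delta.$$
Using (3), (4) and $\beta_j^{-1}\le\kappa/\gamma+S_j^2/(n\varepsilon^2)$, we obtain
$$E_j^2\lesssim\varepsilon^2+\Big(\frac{\gamma\kappa\Lambda_j^2}n+\frac{\gamma^2\Lambda_j^2S_j^2}{n^2\varepsilon^2}\Big)W^2. \tag{8}$$
We have $\kappa^6\sigma\le A$: use the second term of (2) if $\sigma\le\mu^2$, and the third otherwise. It follows that $\Lambda_jS_j\lesssim A/\kappa^4$ for each $j$. Also $\kappa\Lambda_j^2\lesssim1+\kappa\delta\lesssim1+A/\kappa^4$. By the choice of $\gamma$, the parenthesis in (8) is $O(c_0^2)$. Hence
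$$E_j\lesssim\varepsilon+c_0W. \tag{9}$$

*Step 4: Descent.* Strong convexity gives
$$\|y_t-y^*(x_t)\|\le\kappa\big(\|Y_t\|/\gamma+\|e_t^2\|\big).$$
The exact $v$-update at $z_t$ is a $(1-\gamma\mu)$-contraction with fixed point $v^\circ(z_t)$. Therefore
$$\|v_t-v^\circ(z_t)\|\le\kappa\big(\|V_t\|/\gamma+\|e_t^1\|+\|e_t^3\|\big).$$
Lemma 1 and (5)–(7) now imply $[d-\nabla\Phi(x)]\lesssim W$. For small $c_0$, smoothness of $\Phi$ gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\alpha2\|\nabla\Phi(x_t)\|^2-\frac\alpha4\|d_t\|^2+\frac\alpha2\|d_t-\nabla\Phi(x_t)\|^2.$$
Summing and using $1/(\alpha K)\le\varepsilon^2$, we find $[\nabla\Phi(x)]+[d]\lesssim W$. With (9), this gives $W\lesssim\varepsilon+c_0W$.

For sufficiently small $c_0$ we conclude that $W\lesssim\varepsilon$, and so $[\nabla\Phi(x)]\lesssim\varepsilon$. The algorithm uses $3K$ rounds. Rescaling $\varepsilon$ by a constant finishes the proof. ∎

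## D Lower Bound Proofs

We construct a chain of hidden directions. Every second direction is split among the clients, and passing it requires the pieces held by a constant fraction of them. We then place these pieces in the upper-level gradients, the lower-level Hessians, or the lower-level gradients.

### D.1 The Chain

Call a smooth map *$\lambda$-tame* if its derivative of order $j$ has norm $O(\lambda^{-j})$ for $j=0,1,2,3$, with universal constants. Products and inner products of two such maps are again $\lambda$-tame.

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. In any dimension, put
$$r(u)=\sqrt{1+\|u\|^2},\qquad\psi(u)=\nabla r(u)=u/r(u),\qquad\chi(u)=(1-\Gamma(\|u\|^2))u.$$
Both $\psi$ and $\chi$ are $1$-tame. The map $\psi$ is $1$-Lipschitz and $\|\psi\|<1$. We have $\chi(u)=u$ for $\|u\|\le1/2$ and $\chi(u)=0$ for $\|u\|^2\ge1/2$.

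Take integers $T,m,d$ and scales $0<\lambda\le\ell$. Let $P_i$ project $\mathbb R^{md}$ onto its $i$-th group of $d$ coordinates. Draw $\theta_1,\dots,\theta_{2T}$ independently and uniformly from $\{\pm(md)^{-1/2}\}^{md}$.

Set $\lambda_k=\ell$ for odd $k$ and $\lambda_k=\lambda$ for even $k$. For $s=(s_1,\dots,s_{2T})$ with $s_k\in\mathbb R^{md}$, define $\rho_0=1$ and
$$\rho_k=\langle\theta_k,\psi(s_k/\lambda_k)\rangle,\qquad F(s)=\sum_{k=1}^{2T}\lambda_k\Big(\frac{r(s_k/\lambda_k)}4-\Gamma(\rho_{k-1})^2(1+\rho_k)\Big).$$
For even $k$, the following function selects the current link:
$$\varphi_k=\Gamma(\rho_{k-1})\big(1-\Gamma(R_k)\big),\qquad R_k=\sum_{l>k,\ l\text{ odd}}\Gamma(2\rho_l).$$
With sums over even $k$, put
$$\Psi=\sum_k\varphi_k\psi(s_k/\lambda),\quad\Theta=\sum_k\varphi_k\theta_k,\quad b_i=\sqrt m\,P_i\Theta,\quad N=\langle\Psi,\Theta\rangle,\quad F_0=F+\lambda N.$$
Then $\mathbb E_ib_i=\Theta/\sqrt m$.

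**Lemma 3.**

1. $F(0)-\inf F\le4\ell T$. If $\rho_{2T}(s)\le1/2$, then $\|\nabla F(s)\|\ge1/16$.
2. The maps $\Theta,b_i$ are $\ell$-tame, and $\Psi,N$ are $\lambda$-tame. All four have norm at most $1$ and vanish near $0$.
3. $\|\nabla F_0\|\lesssim\sqrt T\,\ell/\lambda$ and $\|\nabla^2F_0\|\lesssim\ell/\lambda^2$.
4. Let $k$ be even. On the open set where $\rho_l<1/8$ for all $l\ge k$, the maps $F_0,\Psi,b_i$ agree with smooth *truncations* that depend only on $\theta_1,\dots,\theta_{k-1}$ and $P_i\theta_k$.

*Proof.* (1) The gap bound follows from $r\ge r(0)$ and $0\le\Gamma(\rho_{k-1})^2(1+\rho_k)\le2$.

Take the first $k$ with $\rho_k\le1/2$. Abbreviate $\rho=\rho_k$, and evaluate $r,\psi$ at $s_k/\lambda_k$. Since $\Gamma(\rho_{k-1})=1$ and $\Gamma'\ge0$,
$$\nabla_{s_k}F=\psi/4-M(\theta_k-\rho\psi)/r\qquad\text{for some }M\ge1.$$
Using $\|\psi\|^2=1-r^{-2}$, we get
$$\langle\nabla_{s_k}F,\psi-\theta_k\rangle=\frac{1-r^{-2}-\rho}4+\frac Mr\Big(1-\rho^2-\frac\rho{r^2}\Big).$$
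If $0\le\rho\le1/2$, this is at least $(1/2-r^{-2})/4+1/(4r)\ge1/8$. If $\rho<0$, it is at least $(1-r^{-2})/4+r^{-3}\ge1/8$. Finally, $\|\psi-\theta_k\|\le2$.

(2) The support of $\varphi_k$ lies in $\{\rho_{k-1}\ge1/4,\ R_k\le1/2\}$. These closed sets exclude $0$. They are disjoint, because $\rho_{k'-1}\ge1/4$ with $k'>k$ forces $R_k\ge1$.

A nonnegative function with bounded second derivative satisfies $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Thus $\|\nabla R_k\|^2\lesssim R_k/\ell^2\lesssim\ell^{-2}$ on the support of $\varphi_k$. The second and third derivatives of $R_k$ are block diagonal, with norms $O(\ell^{-2})$ and $O(\ell^{-3})$. Hence $\varphi_k$ is $\ell$-tame. The claims follow because the supports are disjoint and $\theta_k$, $\sqrt mP_i\theta_k$ are unit vectors.

(3) Each summand of $F$ involves at most two adjacent blocks. Its gradient is $O(\ell/\lambda)$ and its Hessian is $O(\ell/\lambda^2)$. Part (2) handles $\lambda N$.

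(4) Replace $\Gamma(\rho_l)$ and $\Gamma(2\rho_l)$ by zero for all $l\ge k$. Then $\varphi_k=\Gamma(\rho_{k-1})$, and all later selectors vanish. The remaining occurrence of $\theta_k$ in $F$ is $-\lambda\Gamma(\rho_{k-1})^2\rho_k$. It cancels against $\lambda\varphi_k^2\rho_k$ in $\lambda N$. The map $b_i$ uses $\theta_k$ only through $P_i\theta_k$. ∎

**Lemma 4.** Let $m\ge512$ and $J=1+\lfloor m/(512n)\rfloor$. Suppose client $i$'s functions depend on the hidden directions only through $F_0(s),\Psi(s),b_i(s)$. For sufficiently large $d$, any point $\hat s$ computed in at most $(T-1)J$ rounds satisfies $\rho_{2T}(\hat s)<1/8$ with probability at least $1/2$.

*Proof.* Divide the rounds into phases of length $J$. Consider an auxiliary run in which phase $j$ is answered using the truncations with $k=2j$.

A query in phase $j$ is determined by the algorithm's randomness, by $\theta_1,\dots,\theta_{2j-1}$, and by the pieces $P_i\theta_{2j}$ for $i$ in a set $I$. This set consists of the querying client and the clients selected in earlier rounds of the phase. Hence
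$$|I|\le n(J-1)+1\le m/256.$$
Given this information, all other signs remain independent and uniform, even when clients are selected adaptively.

The known pieces contribute at most $\sqrt{|I|/m}\le1/16$ to $\rho_{2j}$. Hoeffding's inequality therefore gives $\mathbb P(\rho_l\ge1/8)\le e^{-md/512}$ at this query, for every $l\ge2j$. The auxiliary output is independent of $\theta_{2T}$, so its value of $\rho_{2T}$ obeys the same bound.

There are at most $2T(nTJQ+1)$ such events. For large $d$, none occurs with probability at least $1/2$. In that case, Lemma 3(4) and induction over the queries show that the auxiliary and true runs coincide. ∎

### D.2 Embedding in a Bilevel Problem

Below, $c_1$ is a sufficiently small universal constant, and $c_2$ is sufficiently small in terms of $c_1$. Set
$$\eta=200\varepsilon/\kappa,\qquad T=\lfloor1/(4\eta\ell)\rfloor,$$
and suppose that
$$\lambda\le\min\{\ell,1\},\qquad\eta\ell\le c_2\lambda^2,\qquad m\ge512. \tag{10}$$
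In particular, $T\ge2$ and $\eta\le c_2\lambda$. Write $y=(s,y')$ and consider
$$g_i(x,y)=\mu\|y\|^2-\tfrac12\langle x,s\rangle+p_i(y),\qquad f_i(x,y)=\eta F_0(s)-q_i(y).$$
Let $p,q$ be the averages of $p_i,q_i$.

**Lemma 5.** Assume (10) and the following conditions.

- **(P1)** The smooth functions $p_i,q_i$ depend on the hidden directions only through $\Psi(s),b_i(s)$.
- **(P2)** We have $\|\nabla p_i\|\le\sigma/2$, $-\mu I\preceq\nabla^2p_i\preceq I/4$ and $\|\nabla^3p_i\|\le1$. Also, $\|\nabla q_i\|,\|\nabla^2q_i\|\le1/2$ and $\|\nabla q_i-\nabla q\|\le\tau$.
- **(P3)** The minimizer $y'(s)$ of $\mu\|y'\|^2+p(s,y')$ satisfies $y'(0)=0$ and $q(s,y'(s))=\eta\lambda N(s)$. The minimum value $-\Omega(s)$ satisfies $\nabla\Omega(0)=0$, $\|\nabla\Omega\|\le\mu\lambda/2$ and $\|\nabla^2\Omega\|\le\mu$.

Then
$$K^*\gtrsim\frac{1+m/n}{\eta\ell}.$$

*Proof.* By Lemma 3(3) and (10), the gradient and Hessian of $\eta F_0$ are $O(\sqrt{c_2})$ and $O(c_2)$. With (P2), this verifies the Lipschitz, strong convexity and heterogeneity assumptions.

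By (P3), $\Phi(x)=\eta F(s^*(x))$, where $2\mu s^*-\nabla\Omega(s^*)=x/2$. Therefore $y^*(0)=0$ and $\Phi(0)-\inf\Phi\le4\eta\ell T\le1$. Moreover,
$$\|s^*(x)-\kappa x/4\|\le\lambda/4,\qquad\nabla s^*(x)=\tfrac12(2\mu I-\nabla^2\Omega)^{-1}\succeq\tfrac\kappa6I.$$

Suppose an algorithm returns $\hat x$ after at most $(T-1)J$ rounds. Apply Lemma 4 to $\hat s=\kappa\hat x/4$. With probability at least $1/2$, we have $\rho_{2T}(s^*(\hat x))\le1/8+1/4$. On that event, Lemma 3(1) gives
$$\|\nabla\Phi(\hat x)\|\ge\eta\kappa/96>2\varepsilon.$$
The algorithm therefore fails Definition 1 for some fixed choice of the directions. Hence $K^*>(T-1)J$. ∎

Duplicating all clients does not help the algorithm, so the population can be made larger than $n$ if desired.

### D.3 Proof of Theorem 2

Condition (P1) is immediate in each construction. The bound $m\ge512$ follows from the choice of $c_2$.

**(a) Upper-level gradients.** Take $\ell=\lambda\in[\eta/c_2,\tau]$ and omit $y'$. Set
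$$m=\lfloor(c_1\lambda/\eta)^2\rfloor,\qquad p_i=0,\qquad q_i=\eta\lambda\sqrt m\,\langle\Psi,b_i\rangle.$$
The gradient and Hessian of $q_i$ are $O(c_1\lambda)$ and $O(c_1)$, and $q=\eta\lambda N$. Thus (P2) and (P3) hold, with $\Omega=0$. Lemma 5 gives
$$K^*\gtrsim\frac1{\eta\lambda}+\frac\lambda{n\eta^3}.$$
The two endpoints of the interval for $\lambda$ give the two terms in (a).

**(b) Lower-level Hessians.** Take $\ell=\lambda\in[\eta/c_2,\min\{\sqrt\sigma,\mu\}]$ and $y'=u\in\mathbb R$. Set
$$m=\Big\lfloor\Big(\frac{c_1\lambda}{4\mu\eta}\Big)^2\Big\rfloor,\qquad\zeta=\frac{4\mu\eta\sqrt m}\lambda\le c_1,$$
$$p_i=-\zeta\lambda^3\chi(u/\lambda)\langle\Psi,b_i\rangle,\qquad q_i=u/2.$$
The first three derivatives of $p_i$ are $O(c_1\lambda^2)$, $O(c_1\lambda)$ and $O(c_1)$. Since $\lambda^2\le\sigma$ and $\lambda\le\mu$, condition (P2) holds.

For $|u|<\lambda/2$, the objective in (P3) is $\mu u^2-4\mu\eta\lambda Nu$. Its critical point $u=2\eta\lambda N$ lies in this range, so it is the global minimizer by strong convexity. Thus $q=\eta\lambda N$ and $\Omega=4\mu\eta^2\lambda^2N^2$. Lemma 3(2) and $\eta\le c_2$ verify (P3). Lemma 5 gives
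$$K^*\gtrsim\frac1{\eta\lambda}+\frac{\kappa^2\lambda}{n\eta^3}.$$
Again use both endpoints for $\lambda$.

**(c) Lower-level gradients.** Set
$$\lambda=\mu,\qquad a=\max\{\sqrt\sigma,\sigma\},\qquad\ell=\sqrt{\kappa\sigma a},$$
$$m=\Big\lfloor\Big(\frac{c_1^2\sigma}{4\mu\eta\lambda}\Big)^2\Big\rfloor,\qquad\zeta=\frac{4\mu\eta\lambda\sqrt m}{c_1\sigma}\le c_1.$$
The hypotheses give $\ell\ge a\ge\lambda$, condition (10), and $m\ge\kappa^2$.

Let $y'=(w,u)\in\mathbb R^{md}\times\mathbb R$ and $U=\langle\Psi(s),\chi(w/\lambda)\rangle$. Define $q_i=u/2$ and
$$p_i=\zeta\sigma a\Big(C_0r(P_iw/a)-\frac{C_0}m\sum_{j=1}^mr(P_jw/a)-\langle b_i,\chi(P_iw/a)\rangle\Big)+\mu\lambda^2\big(c_1^2U^2-2c_1\chi(u/\lambda)U\big). \tag{11}$$
The universal constant $C_0$ is chosen before $c_1$. The terms containing $r$ give each client extra curvature in its own coordinates, and they cancel on averaging.

*Verification of (P2).* The first three derivatives of the first summand of (11) are $O(c_1\sigma)$, $O(c_1\sigma/a)$ and $O(c_1\sigma/a^2)$. Those of the second are $O(c_1\mu^2)$, $O(c_1\mu)$ and $O(c_1)$. These estimates give everything except the lower Hessian bound for the first summand.

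Consider $B_i=C_0r(P_iw/a)-\langle b_i,\chi(P_iw/a)\rangle$ in a direction $(\dot s,\dot w)$. If $\|P_iw\|\ge a$, the cutoff vanishes nearby and $B_i$ is locally convex. Otherwise $\nabla^2r\succeq I/3$ at $P_iw/a$. For a universal $C$, the second directional derivative of $B_i$ is then at least
$$\Big(\frac{C_0}3-C\Big)\frac{\|P_i\dot w\|^2}{a^2}-C\frac{\|\dot s\|^2}{\ell^2}.$$
Choose $C_0=3C$. Since $\sigma a/\ell^2=\mu$, we obtain $\nabla^2(\zeta\sigma aB_i)\succeq-Cc_1\mu I$. The averaged term in (11) has a block-diagonal Hessian of norm at most $C_0\zeta\sigma/(am)\le C_0c_1\mu$. This proves (P2).

*Verification of (P3).* For $\|w\|,|u|<\lambda/2$, the objective in (P3) is exactly
$$\mu\|w\|^2-\frac{4\mu\eta\lambda}{c_1}\langle\Theta,w\rangle+\mu\big(u-c_1\langle\Psi,w\rangle\big)^2.$$
Its critical point is $w=2\eta\lambda\Theta/c_1$, $u=2\eta\lambda N$. This point lies in the stated range, so it is the global minimizer. Hence $q=\eta\lambda N$ and $\Omega=4\mu\eta^2\lambda^2\|\Theta\|^2/c_1^2$. Lemma 3(2) verifies (P3).

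Lemma 5 now gives
$$K^*\gtrsim\frac{m}{n\eta\ell}\asymp\frac{\kappa^7\sigma^2}{n\varepsilon^3\ell}. \tag{12}$$
Substituting $\ell=\sqrt\kappa\max\{\sigma^{3/4},\sigma\}$ proves (c). ∎

### D.4 Proofs of the Corollaries

**Proof of Corollary 1.** For fixed $\kappa$ and $\sigma\le1$, we have $A=O(\tau+\sqrt\sigma)$, so Theorem 1 gives the upper bound. For the lower bound, use Theorem 2(a) if $\tau\ge\sqrt\sigma$. Otherwise use Theorem 2(b) and $\min\{\sqrt\sigma,\mu\}\ge\mu\sqrt\sigma$. ∎

**Proof of Corollary 2.** For small $\varepsilon$, the first term of Theorem 1 dominates. Theorem 2(a) matches the contribution of $\tau$. If $\sigma\le\mu^2$, the third term of (2) is at most the second, which Theorem 2(b) matches.

If $\sigma\ge\mu^2$, the third term of (2) dominates the second. Its ratio to the coefficient in Theorem 2(c) is $\kappa^{1/2}\sigma^{1/4}$ on $[\mu^2,\mu]$, is $\sigma^{-1/4}$ on $[\mu,1]$, and is $1$ for $\sigma\ge1$. It never exceeds $\kappa^{1/4}$. This proves part 1.

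For part 2, the upper-bound proof used convexity of individual clients only in the estimate $M^2\le\|X\|+\|Y\|_{\bar H}$. Without that estimate, Step 3 holds with $\Lambda_2=\delta$. The proof is then unchanged if $\min\{\sigma,\mu\}$ in (2) is replaced by $\min\{\sigma,1\}$.

The lower bounds (a) and (b) still apply. For $\sigma\ge\mu^2$, repeat construction (c) with $\ell=a$, and replace the first summand of (11) by
$$-\zeta\sigma a\langle b_i,\chi(w/a)\rangle.$$
The derivative norm bounds and the calculation for (P3) are unchanged. Since $\mathbb E_ib_i=\Theta/\sqrt m$, the average of this summand has Hessian norm $O(c_1/\sqrt m)=O(c_1\mu)$. Thus $g$ is $\mu$-strongly convex, which is all that the proof of Lemma 5 needs for this larger class. Equation (12) with $\ell=a$ gives the coefficient $\kappa^7\min\{\sigma^{3/2},\sigma\}$. ∎
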